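# THE MINIMAX COST OF AN UNKNOWN SELECTION INDEX IN HIGH-DIMENSIONAL SEMIPARAMETRIC SAMPLE SELECTION MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample selection model with a $k_1$-sparse probit selection equation in $d$ covariates, a $k_2$-sparse outcome equation in $p$ covariates, and an unknown selection bias function. The designs are sub-Gaussian and well conditioned, the selection index is bounded, and the outcome error has four moments. Suppose that the selection bias and the regression of each outcome covariate on the index are Lipschitz. We show that the minimax $l_2$-rate for the outcome coefficients is

$$\sqrt{\frac{k_2\log(\mathrm ep/k_2)}{n}}+\min\left\{k_2^{1/6}\Big(\frac{k_1\log d}{n}\Big)^{2/3},\ \Big(\frac{k_1\log d}{n}\Big)^{1/2}\right\},$$

provided that the first term is small, $k_1\ge3$, $d\ge k_1^{2+\iota}$ for a fixed $\iota>0$, and $k_1\log d\le n/\log n$. Convex programs tuned to the sparsity and smoothness attain this rate. The lower bound holds even if the errors are independent of the covariates. We also obtain the rate for every Hölder order of the selection bias between one and two.

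For inference on one coefficient, we assume in addition a dimension-free Lipschitz constant, $k_2\log(\mathrm ep/k_2)=o(\sqrt n)$, nondegenerate noise, and an approximately sparse column of an inverse Gram matrix. In the Lipschitz case, root-$n$ confidence intervals then exist if $k_1\log d\ll n^{1/4}$ and do not exist if $k_1\log d\gg n^{1/4}$.

*Key words and phrases.* Generated regressors, high-dimensional statistics, minimax rates, partially linear models, sample selection.

## 1. Introduction

The sample selection model [Heckman (1979); Ahn and Powell (1993); Newey (2009)] describes outcomes that are recorded only for a self-selected part of a population:

$$D=1\{W\theta^*+\epsilon_1>0\},\tag{1}$$

$$Y=X\beta^*+\epsilon_2,\quad\text{observed only if }D=1,\tag{2}$$

$$\mathbb E(\epsilon_2\mid W,X,D=1)=g(W\theta^*).\tag{3}$$

The row vectors $W\in\mathbb R^d$ and $X\in\mathbb R^p$ are observed for all units. The error $\epsilon_1$ is standard normal and independent of $(W,X)$, and the selection bias $g$ is unknown. The vectors $\theta^*$ and $\beta^*$ have at most $k_1$ and $k_2$ nonzero entries. For a sample of size $n$, put

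$$\rho=\sqrt{k_2\log(\mathrm ep/k_2)/n},\qquad \delta_n=\sqrt{k_1\log d/n}.$$

Thus $\rho$ is the "oracle" rate for $\beta^*$ in the absence of selection bias, and $\delta_n$ is the rate at which the index $\gamma=W\theta^*$ can be learned.

Zhu (2017) proved that, when the index is observed, a nonparametric error $t_n$ enters the error of a two-step Lasso only through $t_n^2$. Her result for an estimated index is much weaker. With Lipschitz conditional means, its order is

$$\sqrt{k_2\log p/n}+(|\beta^*|_1\vee1)\sqrt{k_2}\,\delta_n.\tag{4}$$

This leaves open whether the error in the index can also be squared, as the theory of orthogonal moments [Chernozhukov et al. (2018)] would suggest. Zhu also left open the construction of confidence intervals and the treatment of errors that are not sub-Gaussian.

We show that the cost of the index can be of neither first nor second order. Let $g$ be Hölder of order $s\in[1,2]$. Let $\mathbb E(X\mid\gamma)$ have Lipschitz constant of order $L$ along $k_2$-sparse unit directions, where $1\le L\le\sqrt{k_2}$. Under the design and dimension conditions in the abstract, the minimax rate is $\rho+\Psi(\delta_n)$, where

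$$\Psi(\delta)=\delta\omega+\delta^s\omega^{(2-s)/3},\qquad\omega=1\wedge L\delta.\tag{5}$$

The upper and lower bounds agree up to constants. Three aspects of the result deserve emphasis.

First, Zhu's Lipschitz setting corresponds to $s=1$ and $L=\sqrt{k_2}$. The second term in (4) then improves to $k_2^{1/6}\delta_n^{4/3}\wedge\delta_n$, and no further. Our estimator needs no bound on $\beta^*$ and no density for the index. It accepts any first stage with a known $L^4$ error bound.

Second, the lower bound persists when $(\epsilon_1,\epsilon_2)$ is independent of the covariates, although independence adds infinitely many restrictions to (3). To prove this, we match the entire conditional law of the outcome under two hypotheses, by solving a sequence of Poisson equations.

Third, for $L=1$ and under the further conditions of Theorem 5.2, the boundary for root-$n$ inference is $k_1\log d\asymp n^{(2s-1)/(2s+2)}$. This equals the familiar $n^{1/2}$ at $s=2$, and falls to $n^{1/4}$ at $s=1$.

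Estimation with generated regressors is studied by Hahn and Ridder (2013) and Mammen, Rothe and Schienle (2012, 2016). Escanciano and Pérez-Izquierdo (2026) and Wu et al. (2026) are recent contributions. The closest upper bound is that of Pan and Zhang (2024), who construct an orthogonal moment for the selection model with fixed $p$. Their remainder is quadratic in the first-stage error when the conditional means of both $X$ and the outcome have two derivatives. Zhu (2014) gives lower bounds under a normal regression error for $\beta^*$ together with $g$. For partially linear models with observed controls, see Müller and van de Geer (2015), Zhu, Yu and Cheng (2019) and Gu et al. (2026). To our knowledge, no earlier work determines the minimax rate in (1)–(3).

Several of our tools are borrowed. The correction proportional to the first-stage residual is the influence-function correction of Hahn and Ridder, in the whole-sample form used by Pan and Zhang. Fitting against a class of test functions follows Dikkala et al. (2020). Our last step is a variant of the Dantzig selector [Candès and Tao (2007)], and our intervals use the one-step idea of Zhang and Zhang (2014). Hiding a perturbation on a random sparse support is a standard device; see Cai and Guo (2017).

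Section 2 gives the procedures, and Section 3 discusses the smoothness conditions. Section 4 treats a general first stage. Section 5 states the minimax results for (1)–(3), and Section 6 lists open questions. Appendix A proves the main results, using technical lemmas from Appendix S.

*Notation.* We write $|\cdot|_r$ for vector norms and $\|\cdot\|_r$ for $L^r$ norms of random variables. A row vector $X$ is $K$-sub-Gaussian if $\mathbb E\exp\{(Xu)^2/K^2\}\le2$ for every unit vector $u$. The norm $\|q\|_{\rm Lip}$ is $\sup|q|$ plus the Lipschitz constant of $q$, and $\mathcal Q$ is its unit ball on $[0,1]$. Set

$$|x|_{\rm sp}=\max_{|J|\le k_2}|x_J|_2,\qquad|\Delta|_*=|\Delta|_2+|\Delta|_1/\sqrt{k_2}.$$

Cutting the ordered entries of $\Delta$ into blocks expresses it as a sum of $k_2$-sparse vectors whose $l_2$-norms total at most $|\Delta|_*$. Hence $|x^T\Delta|\le|x|_{\rm sp}|\Delta|_*$. Expectations involving estimated quantities are taken over a new observation. The standard normal density and c.d.f. are $\phi$ and $\Phi$.

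## 2. Estimation procedures

Let $Z=(W,X)$ and $T=\mathbb P(D=1\mid Z)$. Write the selection bias as $g_0(T)$, and set $G(t)=tg_0(t)$. Then

$$\mathbb E[D(Y-X\beta^*)\mid Z]=G(T).$$

Split the sample into folds $0,\dots,4$ of size $n'=\lfloor n/5\rfloor$, and let $\mathbb E_{(j)}$ denote the average over fold $j$. Fold 0 supplies an estimate $U=U(Z)\in[0,1]$ with $\|T-U\|_4\le\delta\le1$. Define the corrected residual

$$y(\beta,f,e)=D(Y-X\beta)-f(U)-f'(U)(D-U)-e(U).\tag{6}$$

Since $\mathbb E(D\mid Z)=T$, the two terms involving $f$ remove, on average, the tangent approximation to $f(T)$.

Below, $K$ is the constant in the assumptions of Section 4, and $A_1,\dots,A_5,c_*$ are tuning constants. Put

$$\zeta=\rho+\delta+n^{-1/4},\qquad h=1/\lfloor(L/\delta^2)^{1/3}\rfloor,\qquad\Lambda=(nh\delta)^{-1/2}+A_3L\zeta.$$

Let $\mathcal F$ be the set of continuously differentiable quadratic splines on $[0,1]$, with knots at the multiples of $h$, such that $|f(0)|\le A_2$, $|f'|\le A_2$ and $|f''|\le A_2h^{s-2}$.

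*First-step estimation.* Compute the pilot

$$(\tilde\beta,\tilde g)\in\arg\min_{\beta,\ q\in K\mathcal Q}\ \mathbb E_{(1)}\big[D(Y-X\beta-q(U))^2\big]+A_1\zeta|\beta|_1/\sqrt{k_2}.\tag{7}$$

*Second-step estimation.* Make the corrected residual nearly orthogonal to all Lipschitz functions of $U$:

$$(\hat f,\hat e)\in\arg\min_{f\in\mathcal F,\ e\in\Lambda\mathcal Q}\ \max_{q\in\mathcal Q}\big|\mathbb E_{(2)}[q(U)y(\tilde\beta,f,e)]\big|.\tag{8}$$

Write $\hat y=y(\tilde\beta,\hat f,\hat e)$.

*Third-step estimation.* Let $\hat\beta$ minimize $|\beta|_1$ over the pairs $(\beta,e)$ with $e\in3\Lambda\mathcal Q$ and

$$\big|\mathbb E_{(3)}[X^Ty(\beta,\hat f,e)]\big|_{\rm sp}+L\max_{q\in\mathcal Q}\big|\mathbb E_{(3)}[q(U)y(\beta,\hat f,e)]\big|\le A_4\{\rho+\Psi(\delta)\}.\tag{9}$$

If $L\delta>c_*$, or if (9) is infeasible, set $\hat\beta=\tilde\beta$.

The Lipschitz functions enter only through their values at the sample points, and each inner maximum is a linear program. Hence (7)–(9) are convex programs of polynomial size.

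*Confidence intervals.* To estimate $a^T\beta^*$, replace the third step as follows. Let $(\hat u,\hat q)$ minimize

$$\big|\mathbb E_{(3)}[DX^T(Xu-q(U))]-a\big|_{\rm sp}+\max_{\bar q\in\mathcal Q}\big|\mathbb E_{(3)}[\bar q(U)(Xu-q(U))]\big|\tag{10}$$

over $|u|_*\le A_5$ and $q\in A_5\mathcal Q$. Put

$$\hat S=(X\hat u-\hat q(U))\hat y,\qquad\hat b=a^T\tilde\beta+\mathbb E_{(4)}\hat S,$$

and let $\hat\sigma^2$ be the sample variance of $\hat S$ on fold 4.

*The probit first stage.* For (1), take $U=\Phi(W\hat\theta)$, where

$$\hat\theta\in\arg\min_\theta\ \mathbb E_{(0)}[\bar\Phi(W\theta)-DW\theta]+A_0\sqrt{\log d/n}\,|\theta|_1\tag{11}$$

and $\bar\Phi(t)=t\Phi(t)+\phi(t)$, so that $\bar\Phi'=\Phi$.

## 3. Preliminaries

DEFINITION 1 (Hölder ball). For $s\in[1,2]$, a function $g$ belongs to $\mathcal H^s(K)$ if $\|g\|_{\rm Lip}\le K$ and, when $s>1$, $|g'(t)-g'(t')|\le K|t-t'|^{s-1}$.

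REMARK. With errors independent of the covariates, $(\Phi g)'(t)=\phi(t)\mathbb E(\epsilon_2\mid\epsilon_1=-t)$. On a bounded range of the index, $s=1$ therefore requires only that the regression of $\epsilon_2$ on $\epsilon_1$ be bounded. Larger values of $s$ require that regression to be smooth.

DEFINITION 2 (Regularity). A row-vector function $m=(m_1,\dots,m_p)$ is $(K,L)$-regular if $\|mu\|_{\rm Lip}\le KL$ for every $k_2$-sparse unit vector $u$.

REMARK. Regularity implies $\|mu\|_{\rm Lip}\le KL|u|_*$ for all $u$. It holds with $L=\sqrt{k_2}$ if $\|m_j\|_{\rm Lip}\le K$ for each $j$. It holds with $L=1$ and a suitable $K$ if $m$ is bounded and Lipschitz as a map into Euclidean space.

REMARK (Origin of the exponent). Linearizing a member of $\mathcal F$ at $U$ costs $\delta^2h^{s-2}$. Replacing $G$ by such a spline leaves an error of size $h^s$. This error affects $\beta^*$ only through its correlation with $\mathbb E(X\mid T)$, which a well-chosen spline reduces to $Lh^{1+s}$. For $L\delta\le1$, our choice of $h$ satisfies $\delta\le h\le1$ and balances the two costs:

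$$\delta^2h^{s-2}\asymp Lh^{1+s}\asymp\delta^s(L\delta)^{(2-s)/3}.\tag{12}$$

## 4. General error bounds for an arbitrary first stage

In this section the form of the selection probability $T$ is unrestricted. Throughout, $K\ge1$, $s\in[1,2]$ and $1\le L\le\sqrt{k_2}$.

ASSUMPTION 4.1. The observations are i.i.d., $T\ge1/K$, and $\beta^*$ is $k_2$-sparse. On $\{D=1\}$, we have $Y=X\beta^*+g_0(T)+\eta$. Here $g_0\in\mathcal H^s(K)$ on $[0,1]$, $\mathbb E(\eta\mid Z,D=1)=0$ and $\mathbb E(\eta^4\mid Z,D=1)\le K$.

ASSUMPTION 4.2. The vector $X$ is $K$-sub-Gaussian, and $\mathbb E(X\mid T)=m(T)$ for a $(K,L)$-regular function $m$ on $[0,1]$. The residual $v=X-m(T)$ satisfies $\lambda_{\min}(\mathbb Ev^Tv)\ge1/K$.

ASSUMPTION 4.3. The function $U(\cdot)$ is fixed, or is independent of folds 1–4 and conditioned upon. It satisfies $\|T-U\|_4\le\delta\le1$.

Write $\Gamma=\mathbb E[Tv^Tv]$, so that $\lambda_{\min}(\Gamma)\ge K^{-2}$.

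THEOREM 4.1. *Let Assumptions 4.1–4.3 hold and fix $\alpha\in(0,1)$. There are constants $A_1,\dots,A_4,c_*,c,C$, depending only on $(K,\alpha)$, with the following property. If $\rho\le c$ and the procedure (7)–(9) is run with $\delta\vee\rho$ in place of $\delta$, then with probability at least $1-\alpha$,*

$$|\hat\beta-\beta^*|_2\le C\{\rho+\Psi(\delta)\}.$$

THEOREM 4.2. *Consider any sequence of laws satisfying Assumptions 4.1–4.3 with fixed $K$ and $s$, and with $L=1$. Suppose that $\operatorname{var}(\eta\mid Z,D=1)\ge1/K$, $|a|_2=1$, $|\Gamma^{-1}a|_1\le K\sqrt{k_2}$, and*

$$\rho=o(n^{-1/4}),\qquad\delta^{2(1+s)/3}=o(n^{-1/2}).$$

*With the tuning given in Section A.3, $\sqrt{n'}(\hat b-a^T\beta^*)/\hat\sigma$ converges in distribution to $\mathcal N(0,1)$, and $\hat\sigma=O_P(1)$.*

REMARK. Neither theorem requires $\hat f'$ to be consistent for $G'$. Since the sequence of laws in Theorem 4.2 is arbitrary, the resulting intervals have uniform asymptotic coverage.

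## 5. The sample selection model with a sparse probit index

### 5.1. Minimax rates

Let $\mathcal P=\mathcal P(k_1,k_2,s,L,K)$ be the set of laws that obey (1)–(3) and the following assumption.

ASSUMPTION 5.1.

(i) The vectors $\theta^*$ and $\beta^*$ are $k_1$-sparse and $k_2$-sparse, and $|\gamma|\le K$.

(ii) The vectors $W$ and $X$ are $K$-sub-Gaussian. The matrices $\mathbb EW^TW$ and $\mathbb Ev^Tv$ have smallest eigenvalues at least $1/K$, where $v=X-\mathbb E(X\mid\gamma)$.

(iii) The function $g$ belongs to $\mathcal H^s(K)$, and $\mathbb E(X\mid\gamma)$ is a $(K,L)$-regular function of $\gamma$.

(iv) The error $\eta=\epsilon_2-g(\gamma)$ satisfies $\mathbb E(\eta^4\mid Z,D=1)\le K$.

LEMMA 5.1. *Let Assumption 5.1 hold, with $d\ge2$ and $\delta_n\le c$. With probability at least $1-2d^{1-c'A_0^2}-C\delta_n$, the estimator (11) satisfies $\|T-U\|_4\le C\delta_n$. Here $c'$ depends on $K$, and $c,C$ depend on $(K,A_0)$.*

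THEOREM 5.1. *Let $s\in[1,2]$ and $1\le L\le\sqrt{k_2}$.*

(a) *Fix $\alpha\in(0,1)$. There are $c,C$ and tuning constants, depending only on $(K,\alpha)$, such that for $d\ge2$ and $\rho\vee\delta_n\le c$,*

$$\sup_{P\in\mathcal P}\mathbb P\big(|\hat\beta-\beta^*|_2>C\{\rho+\Psi(\delta_n)\}\big)\le\alpha.$$

(b) *Let $K$ exceed a universal constant, let $n\ge5$, and suppose that for some $\iota>0$,*

$$k_1\ge3,\qquad d\ge k_1^{2+\iota},\qquad k_1\log d\le n/\log n.\tag{13}$$

*Then there is $c>0$, depending only on $\iota$, such that every estimator $\check\beta$ satisfies*

$$\sup_{P\in\mathcal P}\mathbb P\big(|\check\beta-\beta^*|_2\ge c\{\rho+\Psi(\delta_n)\}\big)\ge c.$$

*This remains true on the subclass in which $(\epsilon_1,\epsilon_2)$ is independent of $(W,X)$. It also remains true on the subclass in which $\eta$ is $K$-sub-Gaussian.*

COROLLARY 5.1. *Take $s=1$, and replace regularity by the requirement that each $\mathbb E(X_j\mid\gamma)$ have Lipschitz norm at most $K$. Under the conditions of both parts of Theorem 5.1, the minimax rate is*

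$$\rho+\big(k_2^{1/6}\delta_n^{4/3}\wedge\delta_n\big).$$

*With $\ell=\log(\mathrm ep/k_2)$, the oracle rate $\rho$ is therefore attainable if and only if*

$$k_1\log d\lesssim k_2\ell\ \vee\ n^{1/4}k_2^{1/2}\ell^{3/4}.$$

REMARK. The class in Corollary 5.1 has the Lipschitz structure of Zhu (2017), but the conditions are not identical. She allows $l_q$-balls and restricted eigenvalues. She also assumes bounded entries of $W$, whereas our lower bound uses sub-Gaussian entries and a bounded index.

REMARK. The term $\delta\omega$ in (5) is dominated by the other term if $s=1$ or $L=1$. Its lower bound uses a nearly constant index. The lower bound for $\delta^s\omega^{(2-s)/3}$ uses an index that is nearly uniform on a fixed interval.

### 5.2. Confidence intervals

Let $a=(1,0,\dots,0)^T$. Let $\mathcal P'$ consist of the laws in $\mathcal P(k_1,k_2,s,1,K)$ with $\operatorname{var}(\eta\mid Z,D=1)\ge1/K$ and $|\Gamma^{-1}a|_1\le K\sqrt{k_2}$.

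THEOREM 5.2. *Fix $s\in[1,2]$, and fix $K$ as in Theorem 5.1(b). Put $\kappa_s=(2s-1)/(2s+2)$, and let $n,d\to\infty$.*

(a) *If $k_1\log d=o(n^{\kappa_s})$ and $k_2\log(\mathrm ep/k_2)=o(\sqrt n)$, there are confidence intervals for $\beta_1^*$ with asymptotically exact coverage and length $O_P(n^{-1/2})$, uniformly over $\mathcal P'$.*

(b) *Suppose that (13) holds for a fixed $\iota$. Any interval with coverage at least $0.9$ over $\mathcal P'$ has length at least $c\delta_n^{2(1+s)/3}$ with probability at least $1/2$ under some law in $\mathcal P'$. In particular, root-$n$ intervals do not exist if $k_1\log d/n^{\kappa_s}\to\infty$.*

## 6. Future work

Our tuning uses $s$, $L$, the sparsity levels and $K$. We have not studied adaptation to these quantities, efficiency of the intervals, or approximate sparsity. Smoother designs raise a further question. If $\mathbb E(X\mid\gamma)$ has $r$ bounded derivatives, the first construction in Section A.5, with $h=\delta_n^{2/(r+2)}$, gives the lower bound $\delta_n^{2(r+s)/(r+2)}$. We have no matching upper bound for $r>1$ and $s<2$.

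## APPENDIX A: PROOFS OF THE MAIN RESULTS

In the upper-bound proofs, $\mathbb E_n$ is the average over the fold in use and $\mathbb G=\mathbb E_n-\mathbb E$. We condition on the earlier folds. Each bound obtained from Lemma S.1 or Markov's inequality is asserted on an event of probability at least $1-\alpha/100$, and fewer than 100 such events are used. Constants may depend on $K$, $\alpha$ and the tuning constants already chosen. We fix $A_2$ as in Lemma S.2.

### A.1. Three lemmas

LEMMA A.1. *If $\rho$ is small enough, $A_1\ge1$ and $A_1\zeta/\rho$ is large enough, then $|\tilde\beta-\beta^*|_*\lesssim\zeta$.*

PROOF. Put $\Delta=\tilde\beta-\beta^*$, $e=\tilde g-g_0$ and $\Xi=D(X\Delta+e(U))$. Sparsity gives $(|\beta^*|_1-|\tilde\beta|_1)/\sqrt{k_2}\le3|\Delta|_2-|\Delta|_*$. Comparison with $(\beta^*,g_0)$ in (7) therefore yields

$$\mathbb E_n\Xi^2+A_1\zeta|\Delta|_*\le2\mathbb E_n[(\eta+g_0(T)-g_0(U))\Xi]+3A_1\zeta|\Delta|_2.$$

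By Lemma S.1(a), (d) and Markov's inequality, the first term on the right is at most $C\rho|\Delta|_*+C\zeta^2+\frac12\mathbb E_n\Xi^2$. If $A_1\zeta\ge2C\rho$, it follows that

$$|\Delta|_*\lesssim\zeta+|\Delta|_2,\qquad\mathbb E_n\Xi^2\lesssim\zeta^2+\zeta|\Delta|_2.$$

Since $\mathbb E(v\mid T)=0$,

$$\mathbb E\Xi^2\ge\tfrac12\mathbb E[T(X\Delta+e(T))^2]-C\delta^2\ge\tfrac12\Delta^T\Gamma\Delta-C\delta^2.$$

Lemma S.1(b)–(d) gives $|\mathbb G\Xi^2|\lesssim\rho|\Delta|_*^2+\rho|\Delta|_*+n^{-1/2}$. Thus $|\Delta|_2^2\lesssim\zeta^2+\zeta|\Delta|_2+\rho|\Delta|_2^2$, and the claim follows. ∎

In the next two lemmas, we assume $n^{-1/2}\le\delta\le1/L$ and $\Lambda\lesssim1$. Their constants depend on $A_3$ only through the bound on $\Lambda$.

LEMMA A.2. *Let $f\in\mathcal F$, $e\in3\Lambda\mathcal Q$ and $y=y(\beta^*+\Delta,f,e)$. Suppose that $|\mathbb E[q(U)y]|\le b_1+b_2\|q(U)\|_2$ for all $q\in\mathcal Q$. Then, for $|u|_*\le1$,*

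$$\big|\mathbb E[(X-m(U))u\,y]+u^T\Gamma\Delta\big|\lesssim\delta^2h^{s-2}+\Lambda\delta+L\delta\big(\delta+\sqrt{b_1}+b_2+|\Delta|_2\big).$$

PROOF. Let $r=G-f-e$, so that $\|r\|_{\rm Lip}\lesssim1$. Then

$$\bar y:=\mathbb E(y\mid Z)=-TX\Delta+r(T)+w,$$

where $w=f(T)-f(U)-f'(U)(T-U)+e(T)-e(U)$. We have both $\|w\|_2\lesssim\delta^2h^{s-2}+\Lambda\delta$ and $\|w\|_2\lesssim\delta$.

Decompose $X-m(U)=v+\{m(T)-m(U)\}$. The first part contributes $\mathbb E[vu\,\bar y]=-u^T\Gamma\Delta+\mathbb E[vu\,w]$. The second contributes at most $CL\delta\|\bar y\|_2$ in absolute value.

It remains to bound $\|\bar y\|_2$. We have $\|\bar y-r(U)\|_2\lesssim\delta+|\Delta|_2$. Taking $q$ proportional to $r$ in the hypothesis gives

$$\|r(U)\|_2^2\lesssim b_1+(b_2+\delta+|\Delta|_2)\|r(U)\|_2.$$

Hence $\|\bar y\|_2\lesssim\delta+\sqrt{b_1}+b_2+|\Delta|_2$. ∎

Define

$$\nu=(nh)^{-1/2},\qquad\tau=h^{1+s}+\delta\zeta+\big(\Lambda+\sqrt h+\sqrt{\delta/h}\big)/\sqrt n.$$

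For $A_3\ge1$ we have $\Lambda\ge(nh\delta)^{-1/2}\vee L\delta$. Also $\delta^2h^{s-2}\le\delta$. Together with (12), these facts give

$$(\nu+\delta^2h^{s-2}+\Lambda\delta)^2/\Lambda\lesssim\sqrt{\delta/(nh)}+h^{1+s}+\Lambda\delta^2\lesssim\tau.\tag{14}$$

LEMMA A.3. *Suppose that $\tilde\Delta=\tilde\beta-\beta^*$ satisfies $|\tilde\Delta|_*\lesssim\zeta$ and that $A_3$ is large enough. Then*

$$|\mathbb E[q(U)\hat y]|\lesssim\tau+\nu\|q(U)\|_2\qquad\text{for all }q\in\mathcal Q.$$

PROOF. *Step 1: a localized deviation bound.* We claim that, uniformly over $q\in\mathcal Q$, $f\in\mathcal F$ and $e\in\Lambda\mathcal Q$,

$$|\mathbb G[q(U)y(\tilde\beta,f,e)]|\lesssim\tau+\nu\|q(U)\|_2.\tag{15}$$

By Lemma S.1(d), the terms $DX\tilde\Delta$ and $e(U)$ contribute $O(\Lambda/\sqrt n)$.

For the remaining term $y(\beta^*,f,0)$, let $I_l$ be the $1/h$ cells between the knots. Let $t_l$ be their left endpoints and $P_l=\mathbb P(U\in I_l)$, and omit cells with $P_l=0$. On $\{U\in I_l\}$, the variable $y(\beta^*,f,0)$ is a linear combination, with bounded coefficients, of

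$$D(Y-X\beta^*),\quad1,\quad z,\quad z^2,\quad D-U,\quad z(D-U),\qquad\text{where }z=(U-t_l)/h.$$

Let $\xi_l$ be any one of these six variables multiplied by $1\{U\in I_l\}$, so that $\mathbb E\xi_l^2\lesssim P_l$. Since $|q'|\le1$,

$$\sum_l|\mathbb G[q(U)\xi_l]|\le\Big(\sum_lP_lq(t_l)^2\Big)^{1/2}\Big(\sum_l\frac{(\mathbb G\xi_l)^2}{P_l}\Big)^{1/2}+\sum_l\int_{I_l}|\mathbb G[\xi_l1\{U>t\}]|\,dt.$$

The first factor is at most $\|q(U)\|_2+h$. The square of the second has mean $O(\nu^2)$. The last sum has mean $O(h\sum_l\sqrt{P_l/n})=O(h\nu)$. Neither random quantity depends on $q$ or $f$, and $h\nu\le\tau$. Markov's inequality proves (15).

*Step 2: a comparison point.* Let $e^\circ(t)=-t\,m(t)\tilde\Delta$. For large $A_3$, we have $\|e^\circ\|_{\rm Lip}\le CL\zeta\le\Lambda/2$. Given $Z$, the variable $DX\tilde\Delta+e^\circ(U)$ has mean $Tv\tilde\Delta+e^\circ(U)-e^\circ(T)$. Since $\mathbb E[q(T)Tv]=0$,

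$$|\mathbb E[q(U)\{DX\tilde\Delta+e^\circ(U)\}]|\lesssim\delta\zeta+\Lambda\delta\|q(U)\|_2.\tag{16}$$

Let $f^\circ$ be the spline in Lemma S.2. Given $Z$, the variable $y(\beta^*,f^\circ,0)$ has mean $(G-f^\circ)(T)+O(h^{s-2}(T-U)^2)$. Hence

$$|\mathbb E[q(U)y(\beta^*,f^\circ,0)]|\lesssim h^{1+s}+\delta h^s+\delta^2h^{s-2}\|q(U)\|_2.$$

Combine this with (15), (16) and $\delta\le h$. Then apply Young's inequality, (14) and the bound $\sup_{q\in\mathcal Q}|\mathbb G[q(U)^2]|\lesssim n^{-1/2}$. The result is

$$|\mathbb E_n[q(U)y(\tilde\beta,f^\circ,e^\circ)]|\le C\tau+(\Lambda/2)\mathbb E_n[q(U)^2]\qquad\text{for all }q\in\mathcal Q.$$

*Step 3: conclusion.* By Lemma S.3, adding a suitable member of $(\Lambda/2)\mathcal Q$ to $e^\circ$ makes the objective in (8) at most $C\tau$. The minimizer does at least as well. Applying (15) to the minimizer proves the lemma. ∎

### A.2. Proof of Theorem 4.1

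Since $\Psi(\rho)\le2\rho$, we may assume $\delta\ge\rho$. Put $R=\rho+\Psi(\delta)$, and note that $L/\sqrt n\le\rho$. Choose $A_1$ so that Lemma A.1 applies.

If $L\delta>c_*$, then $\delta^2\ge\delta\rho\ge c_*/\sqrt n$. Hence $\zeta\lesssim\delta\lesssim\Psi(\delta)$, and the pilot has the required accuracy.

Now let $L\delta\le c_*\le1$. Then $L^2/\sqrt n\le L\delta\le1$, so $L\zeta\le3$ and $\Lambda\lesssim1$. From $\delta\zeta\lesssim\delta^2+n^{-1/2}$ and (12),

$$\delta^2h^{s-2}+\Lambda\delta+L\delta^2+L\tau\lesssim R.\tag{17}$$

By Lemma S.1, uniformly over $\Delta$ and $e\in3\Lambda\mathcal Q$, the residual $y=y(\beta^*+\Delta,\hat f,e)$ satisfies

$$|\mathbb G[X^Ty]|_{\rm sp}+L\sup_{q\in\mathcal Q}|\mathbb G[q(U)y]|\lesssim\rho+L\rho|\Delta|_*.\tag{18}$$

*Feasibility of $\beta^*$.* We have $y(\beta^*,\hat f,\hat e-e^\circ)=\hat y+DX\tilde\Delta+e^\circ(U)$. By Lemma A.3, (16) and (14), its inner product with $q(U)$ is at most $C\tau+\Lambda\mathbb E[q(U)^2]$ for all $q\in\mathcal Q$. Lemma S.3 then provides $e^*\in3\Lambda\mathcal Q$ such that $y^*=y(\beta^*,\hat f,e^*)$ satisfies

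$$\sup_{q\in\mathcal Q}|\mathbb E[q(U)y^*]|\lesssim\tau.$$

In particular, $|\mathbb E[m(U)u\,y^*]|\lesssim L\tau$ for $|u|_*\le1$. Lemma A.2 with $\Delta=0$, the inequality $L\delta\sqrt\tau\le L\delta^2+L\tau$, and (17) now give $|\mathbb E[X^Ty^*]|_{\rm sp}\lesssim R$. By (18), the pair $(\beta^*,e^*)$ satisfies (9) if $A_4$ is large enough.

*Error of the solution.* Let $\Delta=\hat\beta-\beta^*\ne0$, and let $y$ be the residual at the solution. Since $|\hat\beta|_1\le|\beta^*|_1$, we have $|\Delta|_*\le3|\Delta|_2$. Put $b_1=\sup_{q\in\mathcal Q}|\mathbb E[q(U)y]|$. By (9) and (18),

$$|\mathbb E[X^Ty]|_{\rm sp}+Lb_1\lesssim R+L\delta|\Delta|_2.$$

Apply Lemma A.2 with $u=\Delta/|\Delta|_*$ and $b_2=0$, and use $L\delta\sqrt{b_1}\le L\delta^2+Lb_1$. This gives

$$|\Delta|_2\le3K^2u^T\Gamma\Delta\le C(R+L\delta|\Delta|_2),$$

where $C$ does not depend on $c_*$. Choosing $c_*\le1/(2C)$ completes the proof. ∎

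### A.3. Proof of Theorem 4.2

Replace $\delta$ by $\max\{\delta,n^{-1/2},\rho^{3/4}n^{-3/16}\}$, which preserves the hypotheses. Take $A_1=1$, $A_3=(\delta n^{1/4})^{-1/2}$ and $A_5=2K^3$.

Then $\zeta\asymp n^{-1/4}$, $\zeta/\rho\to\infty$, $A_3\to\infty$ and $\Lambda\to0$. For each $\alpha$, Lemmas A.1–A.3 therefore apply for large $n$, and their conclusions hold as $O_P$ bounds. Since $h\asymp\delta^{2/3}$, direct substitution gives

$$\rho+\delta=o(h),\qquad\tau+\delta^2h^{s-2}+\Lambda\delta+\delta(\sqrt\tau+\nu+\zeta)=o(n^{-1/2}).\tag{19}$$

For a candidate $(u,q)$ in (10), put $q_1=mu-q$. Then $Xu-q(U)=vu+q_1(T)+O(|T-U|)$. By Lemma S.1, the objective (10) is uniformly within $O_P(\rho+\delta)$ of

$$\big|\Gamma u-a+\mathbb E[Tq_1(T)m(T)^T]\big|_{\rm sp}+\sup_{\bar q\in\mathcal Q}|\mathbb E[q_1(T)\bar q(T)]|.$$

This expression vanishes at the feasible point $(u^*,mu^*)$, where $u^*=\Gamma^{-1}a$. It is therefore $O_P(\rho+\delta)$ at $(\hat u,\hat q)$. Write $\hat q_1=m\hat u-\hat q$. Take $\bar q$ proportional first to $\hat q_1$, and then to $t\,m(t)u$ for $k_2$-sparse unit vectors $u$. We obtain

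$$\|\hat q_1(U)\|_2^2+|\Gamma\hat u-a|_{\rm sp}=O_P(\rho+\delta).\tag{20}$$

Now decompose

$$\mathbb E\hat S=\mathbb E[(X-m(U))\hat u\,\hat y]+\mathbb E[\hat q_1(U)\hat y].$$

By Lemmas A.2 and A.3 and (19), the first term is $-\hat u^T\Gamma\tilde\Delta+o_P(n^{-1/2})$. The second is $O_P(\tau+\nu\sqrt{\rho+\delta})=o_P(n^{-1/2})$. Moreover, $(\Gamma\hat u-a)^T\tilde\Delta=O_P((\rho+\delta)\zeta)=o_P(n^{-1/2})$. Hence

$$\hat b-a^T\beta^*=(\mathbb E_{(4)}-\mathbb E)\hat S+o_P(n^{-1/2}).$$

With probability tending to one, Hölder's inequality gives $\mathbb E|\hat S|^3\lesssim1$. By (20), $a^T\hat u=u^{*T}\Gamma\hat u=a^T\Gamma^{-1}a+o_P(1)$, so $|\hat u|_2\gtrsim1$. Conditioning on $(Z,D)$ then gives

$$\operatorname{var}(\hat S)\ge K^{-1}\mathbb E[T(X\hat u-\hat q(U))^2]\ge(2K)^{-1}\hat u^T\Gamma\hat u-C\delta^2\gtrsim1.$$

Lyapunov's theorem and the weak law for $\hat S^2$, applied conditionally on folds 0–3, finish the proof. ∎

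### A.4. Proofs of Lemma 5.1 and Theorem 5.1(a)

The proof of the lemma follows the usual argument for penalized M-estimators [Negahban et al. (2012)]. Let $\lambda=A_0\sqrt{\log d/n}$ and $\Delta=\hat\theta-\theta^*$. With probability at least $1-2d^{1-c'A_0^2}$, we have $|\mathbb E_n[(D-T)W]|_\infty\le\lambda/2$. The optimality conditions for (11) then give $|\Delta|_1\le4\sqrt{k_1}|\Delta|_2$ and

$$\mathbb E_n[\{\Phi(\gamma+W\Delta)-\Phi(\gamma)\}W\Delta]\le\tfrac32A_0\delta_n|\Delta|_2.$$

For $|\gamma|\le K$, we have $\{\Phi(\gamma+w)-\Phi(\gamma)\}w\gtrsim w^2/(1+|w|)$. By Jensen's inequality, the left side of the display is at least $cM^2/(1+M)$, where $M=\mathbb E_n|W\Delta|$.

The eigenvalue and sub-Gaussian conditions imply $\mathbb E|W\Delta|\gtrsim|\Delta|_2$. By symmetrization and contraction, the supremum of $\big|\mathbb G|Wu|\big|$ over $|u|_1\le4\sqrt{k_1}$ has mean $O(\delta_n)$. Hence $M\gtrsim|\Delta|_2$ with probability at least $1-C\delta_n$. For small $\delta_n$ this gives $|\Delta|_2\lesssim\delta_n$, and so $\|T-U\|_4\le\|W\Delta\|_4\lesssim\delta_n$.

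The map $\Phi$ is a smooth diffeomorphism on $[-K,K]$. Transfer $g$ and $\mathbb E(X\mid\gamma)$ to the scale $T=\Phi(\gamma)$. Extend them to $[0,1]$ by constants, except that $g$ is extended linearly when $s>1$. Assumptions 4.1 and 4.2 then hold with a larger constant depending only on $K$. Theorem 4.1 with $\delta=C\delta_n$ proves Theorem 5.1(a). ∎

### A.5. Proof of Theorem 5.1(b)

It suffices to prove a lower bound for each of the three terms in $\rho+\Psi(\delta_n)$.

For $\rho$, take $\theta^*=0$ and let $W,X,\epsilon_1,\epsilon_2$ be independent and standard normal. This is sparse Gaussian regression, whose minimax $l_2$-error is at least $c\rho$ with probability at least $c$. The bound follows from Fano's inequality and a packing of the $k_2$-sparse sphere of log-cardinality $\gtrsim n\rho^2$; see Raskutti, Wainwright and Yu (2011).

For the other two terms, write $\omega=1\wedge L\delta_n$ and $\sigma=c_0\delta_n$. The constants $c_0$ and $c_1$ will be chosen small, with $c_1$ universal and $c_0$ depending on $\iota$.

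*Step 1: the errors.* Let $\pi$ be the density in Lemma S.4. Call a function $\psi(y,t)$ *admissible* if, for $|t|\le6$, it satisfies $\int\pi\psi\,dy=0$, is Lipschitz in $t$, and has $|\psi|+|\partial_t\psi|$ below a small universal constant. Let $\chi_1$ be a smooth cutoff, equal to one on $[-5,5]$ and zero outside $[-6,6]$. Set

$$F(y,t)=\Phi(t)\pi(y)\{1+\chi_1(t)\psi(y,t)\}.$$

Then $\partial_tF\ge0$ is a probability density with marginals $\phi(t)$ and $\pi(y)$. Let it be the density of $(-\epsilon_1,\epsilon_2)$, independently of the covariates. We obtain

$$\mathbb P(D=1,\epsilon_2\in dy\mid Z)=F(y,\gamma)\,dy,\qquad g(t)=\chi_1(t)\int y\pi(y)\psi(y,t)\,dy.$$

The conditional fourth moment of $\eta$ is bounded, and its conditional variance is bounded away from zero.

For the sub-Gaussian subclass, instead let $Y\in\{-1,1\}$ have mean $X\beta^*+g(\gamma)$ given $(Z,D=1)$. This mean will be at most $1/2$ in absolute value. We call this the binary version.

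*Step 2: hiding a Gaussian perturbation of the index.* Put $k'=k_1-2$, and let $N$ be standard normal of dimension $d'=\lfloor(d-2)/2\rfloor$. Take $k'$ disjoint blocks of $\lfloor d'/k'\rfloor$ coordinates. Form a random set $J$ by drawing one coordinate uniformly from each block, and put $N_J=k'^{-1/2}\sum_{j\in J}N_j$.

Let $\xi$ be a uniform sign and let $V$ be uniform on $[-3,3]$. Fix a $k_2$-sparse unit vector $u$, and set

$$X=X_0u^T+N'(I-uu^T).$$

Here $X_0$ is a bounded function of $(\xi,V)$ and $N'$ is a standard normal row vector. The variables $\xi,V,N,N'$ are independent.

Each construction has two hypotheses $\vartheta=\pm1$. Under $\vartheta$, the coefficient $\beta_\vartheta$ is a small multiple of $u$, and $\gamma$ is a function of $(\xi,V,N_J)$ that is $\sigma$-Lipschitz in $N_J$. The vector $W$ is a fixed function of $(\xi,V,N)$, padded with independent standard normals. Revealing $(\xi,V,N)$ to the statistician can only help.

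Let $P_{\vartheta,J}$ be the law of one observation. Let $\bar P_\vartheta$ have the same covariate law, but with the conditional law of $(D,DY)$ averaged over $N_J$.

Take as dominating measure a unit mass at $D=0$ together with $\pi(y)\,dy$ on $D=1$. In the binary version, take counting measure. The conditional density of $(D,DY)$ is then $C\sigma$-Lipschitz in $N_J$, and its average over $N_J$ is bounded away from zero.

For standard normals $N_J,N_{J'}$ with correlation $\varrho\ge0$, the Hermite expansion and the Gaussian Poincaré inequality give $\operatorname{cov}(w(N_J),w(N_{J'}))\le\varrho\sup|w'|^2$ for Lipschitz $w$. Therefore

$$\int\frac{dP_{\vartheta,J}\,dP_{\vartheta,J'}}{d\bar P_\vartheta}\le1+C\sigma^2|J\cap J'|/k'.$$

For independent $J$ and $J'$, the overlap is binomial with mean $O(k_1^2/d)$. Also $n\sigma^2/k'\le3c_0^2\log d$. By (13),

$$1+\chi^2\big(\mathbb E_JP_{\vartheta,J}^{\otimes n},\bar P_\vartheta^{\otimes n}\big)\le\exp\big\{Cd^{-\iota/(2+\iota)}(d^{Cc_0^2}-1)\big\}.\tag{21}$$

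The right side tends to one as $c_0\to0$, uniformly in $d$.

Put $\varepsilon=\mathbb P(\sigma|N_J|>1)$. By (13), $\varepsilon\le2n^{-1/(2c_0^2)}$. In each construction we shall show that

$$\operatorname{TV}(\bar P_1,\bar P_{-1})\lesssim\varepsilon.\tag{22}$$

To bound the index, we then condition the covariates on an event of probability at least $1-\varepsilon$. This changes each product law by at most $n\varepsilon$ in total variation. It changes Gram matrices by $O(\sqrt\varepsilon)$ in operator norm, and sub-Gaussian constants by a bounded factor.

For small $c_0$, (21) and (22) imply that the two resulting mixtures are within $1/4$ in total variation. Under one of their component laws, any estimator thus errs by at least $|\beta_1-\beta_{-1}|_2/2$ with probability at least $3/8$.

*Step 3: the term $\delta_n^s\omega^{(2-s)/3}$.* Put

$$h=\delta_n\omega^{-1/3}\in[\sigma,1],\qquad\kappa=\sqrt{1+\sigma^2},\qquad b=c_1\sigma^2h^{s-2}\asymp\delta_n^s\omega^{(2-s)/3}.$$

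Let $\chi$ be a smooth cutoff, equal to one on $[-1/2,1/2]$ and supported in $[-1,1]$. Define

$$\Omega(t)=h^2\chi(t)\sin(t/h),\qquad q_h=\Omega'',\qquad x=bq_h.$$

Take $X_0=\xi q_h(V)$, $\beta_\vartheta=\vartheta bu/2$ and $W=\big(1\{\xi=1\}(V,N),\,1\{\xi=-1\}(V,N)\big)$. Under hypothesis $\vartheta$, let

$$\gamma=\begin{cases}\kappa V+\sigma N_J,&\xi=\vartheta,\\V,&\xi=-\vartheta.\end{cases}$$

This is a $k_1$-sparse linear function of $W$, and the Gram matrix of $W$ is well conditioned.

Let $\mathsf Mw(t)=\mathbb Ew(\kappa t+\sigma N_J)$ and $\mathsf H=\sum_{j\ge0}\mathsf M^j$. Note that $\mathsf M\Phi=\Phi$. Define recursively

$$G_0=\Phi,\qquad G_j=-\mathsf H\Big(\sum_{i=1}^j\frac{x^i}{i!}G_{j-i}\Big),\quad j\ge1.$$

We have $bh/\sigma^2\le c_1$, $\sup|x|\lesssim c_1\sigma$ and $\|x\|_{\rm Lip}\lesssim c_1$. Apply Lemma S.5(b) for $i=1$ and Lemma S.5(a) for $i\ge2$. This gives

$$\|\mathsf H(x^iw)\|_{\rm Lip}\le(Cc_1)^i\|w\|_{\rm Lip},\qquad i\ge1.$$

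Since $\sum_{i\ge1}2^{-i}/i!<1$, induction yields $\|G_j\|_{\rm Lip}\le2(2Cc_1)^j$. By Lemma S.4, the series

$$F_0(y,t)=\sum_{j\ge0}G_j(t)\pi^{(j)}(y)$$

converges absolutely for small $c_1$, and $\psi=F_0/(\Phi\pi)-1$ is admissible.

Because $(I-\mathsf M)\mathsf H=I$ on the functions involved, $\mathsf MG_j=\sum_{i=0}^jx^iG_{j-i}/i!$. Summing the Taylor series of $\pi$ and its derivatives gives the exact identity

$$\big(\mathsf MF_0(y,\cdot)\big)(t)=F_0(y+x(t),t).\tag{23}$$

On $\{\xi=\vartheta\}$ we have $Y=x(V)/2+\epsilon_2$, and on $\{\xi=-\vartheta\}$ we have $Y=-x(V)/2+\epsilon_2$. If $F$ were replaced by $F_0$, then (23) would make the averaged density of $Y$ on $\{D=1\}$ equal to $F_0(y+x(V)/2,V)$ in both cases. The averaged selection probability is $\Phi(V)$ in both cases.

Now $F=F_0$ for $|t|\le5$, and $|F-F_0|\lesssim\pi$ everywhere. Also $|\gamma|\le5$ whenever $\sigma|N_J|\le1$. The averaged densities under the two hypotheses therefore differ by at most $C\varepsilon\pi(y)$, which proves (22). Their first moments differ by $O(\varepsilon)$, so (22) holds in the binary version too.

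It remains to verify Assumption 5.1 after conditioning on $\sigma|N_J|\le1$. Integration by parts gives $g=-\chi_1G_1/\Phi$. Lemma S.5(b), (c) gives $\|G_1\|_{\rm Lip}\lesssim h^{s-1}$ and $|G_1''|\lesssim h^{s-2}$. Use the first bound for increments longer than $h$ and the second for shorter ones. This shows that $g\in\mathcal H^s(C)$.

On $|t|\le\kappa+1$, the conditional densities of $\gamma$ given $\xi=\vartheta$ and given $\xi=-\vartheta$ are $1/(6\kappa)$ and $1/6$. When $\gamma$ is outside this interval, $q_h(V)=0$. Hence

$$\bar m(t):=\mathbb E(X_0\mid\gamma=t)=\vartheta\,\frac{\kappa^{-1}\mathbb Eq_h((t-\sigma N_J)/\kappa)-q_h(t)}{1+\kappa^{-1}},$$

where $N_J$ now has its truncated law. That law is symmetric with variance at most one. Moreover, $|q_h^{(l)}|\lesssim h^{-l}$ and $\kappa-1\le\sigma^2$. Taylor's formula gives

$$|\bar m|\lesssim\sigma^2/h^2\le c_0^2,\qquad|\bar m'|\lesssim\sigma^2/h^3\le L.$$

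Thus $\mathbb E(X\mid\gamma)=\bar m(\gamma)u^T$ is $(C,L)$-regular. Finally, $q_h(t)=-\sin(t/h)$ on $[-1/2,1/2]$, so $\mathbb EX_0^2\gtrsim1$. For small $c_0$, this gives $\lambda_{\min}(\mathbb Ev^Tv)\gtrsim1$. Since $|\beta_1-\beta_{-1}|_2=b$, the lower bound follows from Step 2.

*Step 4: the term $\delta_n\omega$.* Put $\mu=c_0\omega$ and $b=c_1\sigma\mu$. Under both hypotheses, take $X_0=\xi$, $W=(\xi,N)$ and $\gamma=\sigma(\mu\xi+N_J)$. Gaussian integration by parts gives

$$t_\xi:=\mathbb E(\gamma\mid\xi,D=1)=\sigma\mu\xi+\frac{\sigma^2}{\kappa}\,\frac{\phi}{\Phi}\Big(\frac{\sigma\mu\xi}{\kappa}\Big).$$

The function $\phi/\Phi$ is 1-Lipschitz, so $t_1-t_{-1}\ge\sigma\mu$.

Under the first hypothesis, let $\beta_1=0$ and $\psi=0$. Under the second, let $\beta_{-1}=-bu$ and define $\psi$ by

$$\pi(y)\{1+\psi(y,t)\}=\pi(y+b)+\frac{t-t_{-1}}{t_1-t_{-1}}\{\pi(y-b)-\pi(y+b)\}.$$

Since $|\pi'|\lesssim\pi$, this $\psi$ is admissible for small $c_1$. The resulting $g$ is $\chi_1$ times an affine function with coefficients $O(c_1)$.

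Without the cutoff, the density of $\epsilon_2$ given $(\xi,D=1)$ would be $\pi(y-b\xi)$. Then $Y=-b\xi+\epsilon_2$ would have density $\pi$, as under the first hypothesis. The cutoff changes this density by at most $C\pi(y)\mathbb E[(1+|\gamma|)1\{|\gamma|>5\}]\lesssim\varepsilon\pi(y)$. Thus (22) holds in both versions.

Condition on $|\gamma|\le2$. This leaves $\bar m(t)=\tanh(\mu t/\sigma)$ unchanged. Its Lipschitz constant is $\mu/\sigma\le L$, and $\mathbb E\bar m(\gamma)^2\lesssim c_0^2$. Assumption 5.1 holds, and $|\beta_1-\beta_{-1}|_2=b\asymp\delta_n\omega$. ∎

### A.6. Proofs of Corollary 5.1 and Theorem 5.2

The class in Corollary 5.1 is contained in $\mathcal P$ with $L=\sqrt{k_2}$, which gives the upper bound. For the lower bound, let $u$ in Section A.5 have $k_2$ entries equal to $k_2^{-1/2}$. Each $\mathbb E(X_j\mid\gamma)=u_j\bar m(\gamma)$ then has bounded Lipschitz norm. For $s=1$, we have $\Psi(\delta_n)\asymp\delta_n\omega^{1/3}$, which is the stated term. Comparing it with $\rho$ gives the last assertion of the corollary.

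For Theorem 5.2(a), the condition $k_1\log d=o(n^{\kappa_s})$ is equivalent to $\delta_n^{2(1+s)/3}=o(n^{-1/2})$. Apply Lemma 5.1 with $c'A_0^2>1$, and then Theorem 4.2.

For part (b), use Step 3 of Section A.5 with $L=1$ and $u=a$. The matrix $\Gamma$ is diagonal, so all component laws belong to $\mathcal P'$. Under the first mixture, the interval contains both $b/2$ and $-b/2$ with probability at least $1-0.1-0.1-1/4>1/2$. Here $b\asymp\delta_n^{2(1+s)/3}$. ∎

## APPENDIX S: TECHNICAL LEMMAS

LEMMA S.1. *Let $X',X''$ be $O(1)$-sub-Gaussian vectors in $\mathbb R^p$, let $\xi$ be a random variable, and let $U\in[0,1]$, with arbitrary dependence among them. If $\rho\le1$, each of the following holds with any prescribed probability less than one, with a constant depending on that probability.*

(a) $|\mathbb G[\xi X']|_{\rm sp}\lesssim\rho\|\xi\|_4$.

(b) $|\mathbb G[(X'u)(X''u')]|\lesssim\rho|u|_*|u'|_*$ *for all* $u,u'$.

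(c) $\sup_{q\in\mathcal Q}|\mathbb G[q(U)X']|_{\rm sp}\lesssim\rho$.

(d) $\sup_{q\in\mathcal Q}|\mathbb G[q(U)\xi]|\lesssim\|\xi\|_2/\sqrt n$.

PROOF. The unit spheres of all supports of size $k_2$ have $1/4$-nets of total cardinality $\exp(Cn\rho^2)$. Bernstein's inequality and a union bound prove (b) for sparse unit vectors. The block decomposition extends it to all vectors.

For (a), let $\|\xi\|_4=1$ and truncate $\xi$ at $1/\rho$. For unit $u$ and $j\ge2$, the Cauchy–Schwarz inequality gives

$$\mathbb E\big[|\xi X'u|^j1\{|\xi|\le1/\rho\}\big]\le C^jj!\rho^{2-j}.$$

Bernstein's inequality on the nets bounds the truncated part by $C\rho$. The remainder is $O(\rho)$ by the Cauchy–Schwarz and Markov inequalities, part (b), and the bound $\mathbb E[\xi^21\{|\xi|>1/\rho\}]\le\rho^2$.

For (c) and (d), write $q(U)=q(0)+\int_0^1q'(t)1\{U>t\}\,dt$. For any event $E$, the sub-Gaussian maximal inequality on the nets gives $\mathbb E|\mathbb G[1_EX']|_{\rm sp}\lesssim\rho$. A variance bound gives $\mathbb E|\mathbb G[1_E\xi]|\lesssim\|\xi\|_2/\sqrt n$. Integrate in $t$ and apply Markov's inequality. ∎

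LEMMA S.2. *If $A_2$ is large enough in terms of $K$, then for every law of $T$ there is $f^\circ\in\mathcal F$ with*

$$\sup|G-f^\circ|\lesssim h^s,\qquad\sup_{q\in\mathcal Q}|\mathbb E[q(T)(G-f^\circ)(T)]|\lesssim h^{1+s}.$$

PROOF. Extend $G$ to a member of $\mathcal H^s(C)$ on $[-1,2]$, and extend each $q$ by constants. Let $B_l$ be the quadratic B-splines of mesh $h$, with centers $z_l$. They are nonnegative, sum to one, reproduce linear functions, and vanish at distances above $3h/2$ from their centers. The first two derivatives of a spline are bounded by the largest first and second differences of its coefficients, divided by $h$ and $h^2$ respectively.

Hence $G_h=\sum_lG(z_l)B_l$ satisfies $|G_h'|\lesssim1$ and $|G_h''|\lesssim h^{s-2}$, and $r=G-G_h$ satisfies $|r|\lesssim h^s$. Put $r_l=\mathbb E[B_l(T)r(T)]/\mathbb EB_l(T)$, with $0/0=0$, and set $f^\circ=G_h+\sum_lr_lB_l$. Since $|r_l|\lesssim h^s$, we have $f^\circ\in\mathcal F$ and $|G-f^\circ|\lesssim h^s$. Finally,

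$$\mathbb E[q(T)(G-f^\circ)(T)]=\sum_l\mathbb E\big[B_l(T)\{q(T)-q(z_l)\}\{r(T)-r_l\}\big]=O(h^{1+s}).\qquad∎$$

LEMMA S.3. *Let $\mathbb E'$ be a population or sample expectation, and let $y$ be integrable. If $\mathbb E'[q(U)y]\le b+\lambda\mathbb E'[q(U)^2]$ for all $q\in\mathcal Q$, then some $e\in\lambda\mathcal Q$ satisfies*

$$\sup_{q\in\mathcal Q}\big|\mathbb E'[q(U)\{y-e(U)\}]\big|\le b.$$

PROOF. The set $\mathcal Q$ is convex, symmetric and compact in $C[0,1]$. The map $(e,q)\mapsto\mathbb E'[q(U)\{y-e(U)\}]$ is continuous and affine in each argument. By the minimax theorem [Sion (1958)], the minimum over $e$ and the maximum over $q$ can be exchanged. For each $q$, the choice $e=\lambda q$ gives a value at most $b$. Symmetry supplies the absolute value. ∎

LEMMA S.4. *There is a symmetric probability density $\pi$ with $\pi(y)\asymp(1+y^2)^{-4}$ and $|\pi^{(j)}|\le C^j\pi$ for all $j\ge0$.*

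PROOF. Take a symmetric Schwartz probability density whose Fourier transform has compact support. An example is the normalized square of the Fourier transform of an even smooth bump. Let $\pi$ be its convolution with the density proportional to $(1+y^2)^{-4}$. Then $\pi\asymp(1+y^2)^{-4}$.

Since the Fourier transform of $\pi$ has compact support, there is a Schwartz function $w$ such that $\pi^{(j+1)}=w*\pi^{(j)}$ for all $j$. As $|w|*\pi\le C\pi$, induction proves the derivative bounds. ∎

LEMMA S.5. *Let $0<\sigma\le h\le1$, and define $\mathsf H$ and $q_h$ as in Step 3 of Section A.5. With norms taken on $\mathbb R$:*

(a) $\|\mathsf Hr\|_{\rm Lip}\lesssim\|r\|_{\rm Lip}+\sigma^{-2}\sup|r|$ *for $r$ supported in $[-1,1]$;*

(b) $\|\mathsf H(q_hw)\|_{\rm Lip}\lesssim h\sigma^{-2}\|w\|_{\rm Lip}$;

(c) $\sup|(\mathsf H(q_h\Phi))''|\lesssim\sigma^{-2}$.

PROOF. The operator $\mathsf M^j$ integrates against the $\mathcal N(\kappa^jt,\sigma_j^2)$ density, where

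$$\sigma_j^2=\kappa^{2j}-1\ge j\sigma^2\vee(\mathrm e^{j\sigma^2/2}-1).$$

Consequently,

$$\#\{j\ge0:\sigma_j\le h\}\le\frac{2h^2}{\sigma^2},\qquad\sum_{j\ge1}\sigma_j^{-1}\lesssim\sigma^{-2},\qquad\sum_{\sigma_j>h}\sigma_j^{-l}\lesssim\frac{h^{2-l}}{\sigma^2}\quad(l=3,4).\tag{24}$$

Let $r$ be bounded and supported in $[-1,1]$, with derivatives understood as distributions. Moving all derivatives onto the Gaussian density gives, for $j\ge1$ and $i+l\le4$,

$$\sup\big|(\mathsf M^jr^{(i)})^{(l)}\big|\lesssim\sup|r|\cdot\begin{cases}\sigma_j^{-i-l},&\sigma_j\le1,\\\sigma_j^{-1},&\sigma_j>1.\end{cases}\tag{25}$$

Here we used $\kappa^j\le\sqrt2(1\vee\sigma_j)$. Part (a) follows from (24) and (25).

For (b), each term with $\sigma_j\le h$ has norm at most $\sqrt2\|q_hw\|_{\rm Lip}\lesssim\|w\|_{\rm Lip}/h$. For the other terms, write

$$q_hw=(\Omega w)''-(\Omega w')'-\Omega'w'.$$

Since $|\Omega|\lesssim h^2$ and $|\Omega'|\lesssim h$, (25) bounds the norm of the $j$th term by $C\|w\|_{\rm Lip}(h^2\sigma_j^{-3}+h\sigma_j^{-1})$. Summing with (24) proves (b).

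For (c), each term with $\sigma_j\le h$ has second derivative $O(h^{-2})$. For the other terms, write

$$q_h\Phi=(\Omega\Phi)''-2(\Omega\Phi')'+\Omega\Phi''.$$

By (25), the $j$th term has second derivative $O(h^2\sigma_j^{-4}+h^2\sigma_j^{-1})$. Summing with (24) proves (c). ∎
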